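# The exact delay margin of the proximally regularized saddle point dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goldsztajn and Paganini proved that a proximal regularization makes the saddle point gradient dynamics converge for convex programs that have a saddle point. We extend their theorem to multipliers that reach the primal step late. Let the constraint map be $G$-Lipschitz, and let each multiplier have its own time-invariant delay, discrete or distributed, of at most $\tau$. We show that all trajectories converge to saddle points, for all such programs and delays, if and only if $\tau<\phi\cot\phi$, where $\phi\in(0,\pi/2)$ solves $\sin\phi\tan\phi=G^2$. No smoothness, strict convexity or rank condition is needed. For time-varying delays we prove that $\tau\le(1+2G)^{-2}$ is sufficient. Without the Lipschitz assumption, every bounded set of initial conditions has a positive delay margin.**

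***Index Terms*—Convex optimization, delay margin, proximal method, saddle point dynamics, Zames–Falb multipliers.**

## I. Introduction

Saddle point gradient dynamics solve a convex program by feedback: multipliers integrate the constraint violations, and primal variables respond to the multipliers. Without strict convexity this loop may oscillate forever. Goldsztajn and Paganini [5] removed the oscillation by making the primal response a proximal step. Their main result [5, Theorem 11] is that every trajectory then converges to a saddle point, provided one exists.

That theorem assumes instantaneous feedback. In the resource allocation problems that motivate it, the multipliers are queue lengths or prices, which have to be measured and communicated. A perturbation argument does not cover the resulting delay, because the equilibria need not be isolated or exponentially stable.

In this paper we determine how much delay the theorem tolerates. For $G>0$ define

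$$\tau^*(G):=\phi\cot\phi,\quad\text{where } \sin\phi\tan\phi=G^2,\ \ 0<\phi<\tfrac{\pi}{2}. \tag{1}$$

This function decreases from $1$ to $0$, and $G^2\tau^*(G)\to\pi/2$ as $G\to\infty$. Our main result, Theorem 8, concerns convex programs with a saddle point and a $G$-Lipschitz constraint map. Global convergence persists when each multiplier has its own time-invariant delay, bounded by some $\tau<\tau^*(G)$. At the delay $\tau^*(G)$, a scalar linear program has periodic orbits. Thus high dimension, nonsmooth data, nonlinear constraints and the discontinuous projection do not reduce the worst-case margin at all.

Section II introduces the delayed dynamics and the example that limits the margin. Section III proves convergence, first for time-varying delays under a sufficient condition, and then for time-invariant delays up to the exact margin. Section IV applies the result to cloud computing, and Section V concludes. A trigonometric inequality is proved in the Appendix.

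### A. Background and prior work

The gradient method for saddle points goes back to [1], and its projected form is treated rigorously in [2]. The regularization in [5] generalizes one used by Lin and Shroff [8]. You, Liu and Mallada [17] later proved semi-global exponential convergence of the dynamics of [5], under smoothness, strong convexity and a full rank condition. Related flows are studied under weaker structural assumptions in [12]. These results assume undelayed feedback.

Delays have been studied at length in congestion control. Low and Lapsley [9] allow bounded asynchronism, for strongly concave utilities and small steps. Frequency-domain conditions involving the constant $\pi/2$ give local stability in general networks [13]. Sufficient conditions for global stability of particular laws, with strictly concave utilities, appear in [3], [15], [16]. Several of these works let the delay depend on both the source and the link, whereas our delays depend only on the constraint.

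The closest precedent we know for an exact global result is due to Peet and Lall [14]. Using integral quadratic constraints, they matched the linearized stability condition for one congestion control law, with one source and one link. For more general problems, one can restore passivity by redesigning the communication channel [6], or derive sufficient step size bounds for delayed iterations [7]. We are not aware of an exact global delay margin for a class of nonsmooth, merely convex programs.

Our proof uses the classical multiplier method of Popov and of Zames and Falb [18]; see also [10]. The new step is the construction of multipliers that lose nothing, for every $G$ and in the presence of the projection.

## II. Problem formulation and delayed dynamics

Consider the program

$$\underset{x}{\text{minimize}}\ f(x),\quad\text{subject to } g(x)\le 0. \tag{2}$$

Here $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed, proper and convex, and $g:\mathbb R^n\to\mathbb R^m$ has convex components. We assume throughout that a saddle point $(\hat z,\hat\nu)$ exists. This means that $\hat\nu\ge0$, that $\hat z$ minimizes $f+\hat\nu^\intercal g$, and that $\hat y:=g(\hat z)$ satisfies $\hat y\le0$ and $\hat\nu^\intercal\hat y=0$.

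Norms are Euclidean. We call $g$ *$G$-Lipschitz*, with $G>0$, if $\|g(x)-g(x')\|\le G\|x-x'\|$ on the effective domain of $f$. Such a $G$ exists, for instance, if $g$ is affine or this domain is bounded.

On $D:=\mathbb R^n\times\mathbb R^m_+$, the reduced Lagrangian of [5] is

$$\bar L(z,p):=\min_x\left\{f(x)+p^\intercal g(x)+\tfrac12\|x-z\|^2\right\}. \tag{3}$$

We denote the unique minimizer by $\bar x(z,p)$. The next lemma gives quantitative forms of [5, Proposition 1 and Theorem 2].

*Lemma 1:* For $(z,p)\in D$ write $x=\bar x(z,p)$ and $y=g(x)$. Let $\Delta$ denote increments between two points of $D$. Then

$$\langle\Delta p,\Delta y\rangle\le\langle\Delta z-\Delta x,\Delta x\rangle, \tag{4}$$

$$\bar L(z,p)+\tfrac12\|x-\hat z\|^2\le f(\hat z)+p^\intercal\hat y+\tfrac12\|z-\hat z\|^2. \tag{5}$$

The map $\bar x$ is locally Lipschitz on $D$. If $g$ is $G$-Lipschitz, then

$$\|\Delta x\|\le\|\Delta z\|+G\|\Delta p\|. \tag{6}$$

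Along a locally Lipschitz curve in $D$, the function $\bar L$ is locally Lipschitz, and almost everywhere

$$\tfrac{d}{dt}\bar L(z,p)=\langle z-x,\dot z\rangle+\langle y,\dot p\rangle. \tag{7}$$

*Proof:* The vector $z-x$ is a subgradient of $f+p^\intercal g$ at $x$. Adding the subgradient inequalities for the two points gives (4), and Cauchy–Schwarz then gives (6). Inequality (5) is strong convexity of the function minimized in (3), evaluated at $\hat z$.

Since $f$ and the $g_i$ have affine minorants, $\bar L$ is bounded below on bounded subsets of $D$. By (5), $\bar x$ is bounded on such sets. As $g$ is Lipschitz on bounded sets, (6) always holds locally.

Finally, using $x$ as a candidate at a second point $(z',p')$ yields

$$\bar L(z',p')-\bar L(z,p)\le\langle z-x,z'-z\rangle+\langle y,p'-p\rangle+\tfrac12\|z'-z\|^2.$$

This inequality and the one with the points exchanged prove the last claim. ∎

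*Definition 1:* A *delay profile bounded by $\tau>0$* is a family of probability measures $\pi_i^t$ on $[0,\tau]$, for $i=1,\dots,m$, depending measurably on $t\ge0$. It is *time-invariant* if it does not depend on $t$. The delayed multipliers are

$$p_i(t):=\int\nu_i(t-h)\,\pi_i^t(dh).$$

Point masses give ordinary delays, $p_i(t)=\nu_i(t-\tau_i)$, and other measures give moving averages. We study the dynamics

$$\dot z=x-z,\qquad\dot\nu=[y]^+_\nu,\qquad x=\bar x(z,p),\quad y=g(x). \tag{8}$$

Here $[y_i]^+_{\nu_i}$ equals $y_i$ if $\nu_i>0$, and $\max\{y_i,0\}$ if $\nu_i=0$. The initial data are $z(0)$ and a continuous $\nu\ge0$ on $[-\tau,0]$. The case $p=\nu$ is the system of [5].

Solutions are locally absolutely continuous for $t\ge0$ and satisfy (8) almost everywhere. The equation for $\nu_i$ is equivalent to the reflection formula

$$\nu_i(t)=I_i(t)+\max_{0\le r\le t}\max\{-I_i(r),0\},\qquad I_i(t)=\nu_i(0)+\int_0^ty_i,$$

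which is Lipschitz in the uniform norm. Picard iteration and Lemma 1 therefore give a unique maximal solution. It is locally Lipschitz for $t\ge0$, and it is global if $g$ is $G$-Lipschitz. Almost everywhere,

$$\dot\nu_i\ge y_i,\qquad(\dot\nu_i-y_i)\nu_i=0,\qquad(\dot\nu_i-y_i)\dot\nu_i=0. \tag{9}$$

*Remark 1:* A constant delay $d_i$ in measuring $y_i$ is also covered. Replacing $\nu_i(t)$ by $\nu_i(t+d_i)$ moves it into the profile, so $\tau$ bounds the round trip time.

The following example limits what can be proved.

*Example 1:* Let $n=m=1$, $g(x)=\sigma x$ and $f(x)=\rho x^2/2-\sigma x$, with $\sigma>0$ and $\rho\ge0$. Let $p(t)=\nu(t-\tau)$. Near the saddle point $(0,1)$ the dynamics are linear, with characteristic equation

$$\rho+\frac{s}{1+s}+\sigma^2\frac{e^{-\tau s}}{s}=0.$$

For $0<\omega\tau<\pi/2$, the number $s=j\omega$ is a root when

$$\sigma^2=\frac{\omega^2}{(1+\omega^2)\cos\omega\tau},\qquad\rho=\frac{\omega(\tan\omega\tau-\omega)}{1+\omega^2}.$$

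In that case (8) has nonconstant periodic solutions of small amplitude.

If $\tau=\phi\cot\phi<1$, the choice $\omega=\tan\phi$ gives $\rho=0$ and $\sigma^2=\sin\phi\tan\phi$. If $\tau\ge1$, every small $\omega$ gives $\rho\ge0$, and $\sigma$ can be made arbitrarily small. Hence, whenever $\tau\ge\tau^*(G)$, convergence fails for a program with a $G$-Lipschitz constraint.

## III. Convergence under delay

### A. Distance to a saddle point and time-varying delays

The usual Lyapunov function is $V=\frac12\|z-\hat z\|^2+\frac12\|\nu-\hat\nu\|^2$. With delay it may increase, so we first bound its growth.

*Proposition 2:* Let $g$ be $G$-Lipschitz, and consider any delay profile bounded by $\tau$. For $T\ge2\tau$, let $X$ and $Y$ be the $L^2[0,T]$ norms of $\dot z$ and $\dot\nu$. There is a function $E\ge0$, independent of $T$, such that $\dot V\le-\|\dot z\|^2+E$ for almost all $t\ge2\tau$, and

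$$\int_{2\tau}^TE\,dt\le\tau Y^2+\tfrac12G\tau^2XY+\tfrac32G^2\tau^2Y^2. \tag{10}$$

If $\dot z,\dot\nu\in L^2[0,\infty)$, then $(z,\nu)$ converges to a saddle point.

*Proof:* Apply (4) to $(z,p)$ and $(\hat z,\hat\nu)$. Since $\langle p-\hat\nu,\hat y\rangle\le0$, we get

$$\langle p-\hat\nu,y\rangle\le-\langle\dot z,z-\hat z\rangle-\|\dot z\|^2.$$

By (9), $\langle\nu-\hat\nu,\dot\nu\rangle\le\langle\nu-\hat\nu,y\rangle$. Therefore $\dot V\le-\|\dot z\|^2+\langle\nu-p,y\rangle$.

Now $|\nu_i(t)-p_i(t)|\le\int_0^\tau|\dot\nu_i(t-r)|\,dr$, and $|\dot\nu_iy_i|=\dot\nu_i^2$ by (9). It follows that $\langle\nu-p,y\rangle$ is at most

$$E(t):=\int_0^\tau\|\dot\nu(t-r)\|\Big(\|\dot\nu(t-r)\|+\|y(t)-y(t-r)\|\Big)dr.$$

By (6),

$$\|y(t)-y(t-r)\|\le G\int_{t-r}^t\|\dot z\|+G^2\int_{t-r-\tau}^t\|\dot\nu\|.$$

The $L^2[2\tau,T]$ norm of the right side is at most $GrX+G^2(r+\tau)Y$. Cauchy–Schwarz and integration in $r$ give (10).

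Suppose that $\dot z,\dot\nu\in L^2$. Then $E$ is integrable, so $V$ has a finite limit for every choice of saddle point. We conclude by Opial's argument [11]. The trajectory is bounded, so it converges to some $(z^\infty,\nu^\infty)$ along a sequence $t_l\to\infty$. Square integrability makes this convergence uniform on $[t_l-\tau,t_l+1]$. Hence $x\to x^\infty:=\bar x(z^\infty,\nu^\infty)$ uniformly on $[t_l,t_l+1]$.

Integrating (8) over the latter intervals gives $x^\infty=z^\infty$ and $g_i(x^\infty)\le0$, with equality if $\nu_i^\infty>0$. Thus $(z^\infty,\nu^\infty)$ is a saddle point. The function $V$ centered there has a limit, which must be zero. ∎

Subtracting a multiple of $\bar L$ from $V$ gives a first convergence theorem.

*Theorem 3:* Let $g$ be $G$-Lipschitz and $\tau\le(1+2G)^{-2}$. For every delay profile bounded by $\tau$, possibly time-varying, each solution of (8) converges to a saddle point.

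*Proof:* Put $\theta=\sqrt\tau<1$ and $W=V-\theta\,(\bar L(z,\nu)-f(\hat z))$. By (5), $W\ge(1-\theta)V$. Since $\|\bar x(z,\nu)-x\|\le G\|\nu-p\|$, formulas (7) and (9) give

$$\tfrac d{dt}\bar L(z,\nu)\ge\|\dot\nu\|^2-\|\dot z\|^2-G\|\nu-p\|\big(\|\dot z\|+G\|\dot\nu\|\big).$$

The $L^2[2\tau,T]$ norm of $\nu-p$ is at most $\tau Y$. Let $C_0=W(2\tau)+\int_0^{2\tau}(\|\dot z\|^2+\|\dot\nu\|^2)$. Using (10) we obtain

$$W(T)\le C_0-(1-\theta)(X^2+\theta Y^2)+G\theta^3\big(1+\tfrac\theta2\big)XY+G^2\theta^3\big(1+\tfrac{3\theta}2\big)Y^2.$$

The hypothesis reads $G\theta\le(1-\theta)/2$. So the last two terms together are at most $(1-\theta)(\frac34\theta^2XY+\frac12\theta Y^2)$. Since $\theta^2XY\le X^2+\theta Y^2/4$, we conclude that

$$V(T)+\tfrac14(X^2+\theta Y^2)\le\frac{C_0}{1-\theta}. \tag{11}$$

As $T$ is arbitrary, Proposition 2 applies. ∎

*Corollary 4:* Make no Lipschitz assumption on $g$. For each $R>0$ there is $\tau_R>0$ with the following property. For every delay profile bounded by $\tau\le\tau_R$, each solution with $\|z(0)-\hat z\|\le R$ and $\max_{[-\tau,0]}\|\nu-\hat\nu\|\le R$ is global and converges to a saddle point.

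*Proof:* Let $B\subset D$ be the set where $\|z-\hat z\|\le3R$ and $|\nu_i-\hat\nu_i|\le3R$ for all $i$. Let $G$ be a Lipschitz constant of $g$ on the bounded set $\bar x(B)$, and take $\tau\le(1+2G)^{-2}$.

As long as $V\le4R^2$, both $(z,\nu)$ and $(z,p)$ lie in $B$. During that time the velocities and $\bar L$ are bounded independently of $\tau$, and the proof of (11) applies. Since $V(0)\le R^2$, we get $V\le R^2+O(\sqrt\tau)$, uniformly in the profile and the initial data. For small $\tau$, the level $4R^2$ is therefore never reached, and the preceding proofs apply for all time. ∎

Taking $p=\nu$ in Corollary 4 recovers [5, Theorem 11]. We now close the gap between Theorem 3 and Example 1 for time-invariant delays.

### B. A sharp inequality for the projected integrator

In this subsection all signals are scalar.

*Definition 2:* A *transient* is a pair of locally Lipschitz functions $\nu\ge0$ and $y$ on $\mathbb R$, with $\dot\nu=[y]^+_\nu$ almost everywhere, such that:

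- near $-\infty$ the pair equals a constant $(\hat\nu,\hat y)$, with $\hat y\le0$ and $\hat\nu\hat y=0$;
- near $+\infty$ the function $\eta:=y-\hat y$ is a multiple of a decaying exponential.

A vector $(a_0,a_1,a_2,\lambda)$ is *$h$-admissible* if every transient satisfies

$$J:=\int_{\mathbb R}\big(a_0q\eta+a_1\dot q\eta+a_2\dot q\dot\eta+\lambda\dot\eta^2\big)dt\ge0,\qquad q(t):=\nu(t-h)-\hat\nu. \tag{12}$$

If $\hat y=0$ then $|\dot\nu|\le|\eta|$, and if $\hat y<0$ then eventually $\nu=0=\hat\nu$. In both cases $\dot\nu\in L^1\cap L^2$ and $\hat y\int\dot\nu=0$. In particular, $J$ is finite and continuous in $h$.

The $h$-admissible vectors form a convex cone, and increasing $\lambda$ preserves admissibility. Applying (12) to the transient $(\nu(\epsilon t),\epsilon y(\epsilon t))$ gives a scaling rule for $\epsilon>0$:

$$(a_0,a_1,a_2,\lambda)\text{ is }h\text{-admissible}\ \Longrightarrow\ (a_0,\epsilon a_1,\epsilon^2a_2,\epsilon^3\lambda)\text{ is }\epsilon h\text{-admissible}. \tag{13}$$

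The next test uses a multiplier $N$ of Popov and Zames–Falb type.

*Lemma 5:* Let $a_0,b_2\ge0$, let $\lambda,\gamma>0$, and let $b_1\in\mathbb R$. Define

$$A(s)=(a_0+a_1s-a_2s^2)e^{-hs},\qquad N(s)=a_0+b_1s-\frac{b_2s^2}{1-\gamma s}.$$

Then $(a_0,a_1,a_2,\lambda)$ is $h$-admissible provided that

$$|A(j\omega)-N(j\omega)|^2\le4\lambda\omega^3\operatorname{Im}N(j\omega)\quad\forall\,\omega>0. \tag{14}$$

*Proof:* Take a transient. Put $u=\dot\nu$ and $v=b_1u+(b_2/\gamma)(u-\bar u)$, where

$$\bar u(t):=\frac1\gamma\int_0^\infty e^{-r/\gamma}u(t+r)\,dr=\frac1{\gamma^2}\int_0^\infty e^{-r/\gamma}\big(\nu(t+r)-\nu(t)\big)dr.$$

By (9), $u-y\ge0$. Where $u-y>0$ we have $\nu=u=0$, and hence $\bar u\ge0$. Thus $(u-y)v\le0$. Also $\hat y\int v=b_1\hat y\int u=0$. Consequently,

$$\int\eta v\ge\int uv.$$

Next, $(u-\eta)(\nu-\hat\nu)=-(u-y)\hat\nu+\hat y\nu\le0$, so

$$\int\eta(\nu-\hat\nu)\ge\tfrac12(\nu(\infty)-\hat\nu)^2\ge0.$$

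These two inequalities show that $J\ge J-a_0\int\eta(\nu-\hat\nu)-\int\eta v+\int uv$. Let tildes denote Fourier transforms. By Parseval's identity, the right side equals

$$\frac1{2\pi}\int_{\mathbb R}\left[\lambda\omega^2|\tilde\eta|^2+\operatorname{Re}\Big(\overline{\tilde\eta}\,\frac{A-N}{j\omega}\,\tilde u\Big)+\frac{\operatorname{Im}N}{\omega}|\tilde u|^2\right]d\omega,$$

with $A$ and $N$ evaluated at $j\omega$. The integrand is nonnegative by (14) and conjugate symmetry. ∎

The key step is the following proposition, proved in the Appendix.

*Proposition 6:* For $0<\phi\le\pi/2$ put $c=\cos\phi$, $S=\sin\phi$ and

$$\kappa=\frac{\phi-Sc}{\phi(1+c^2)},\qquad a_0=\phi^2c,\qquad a_1=\phi S-\kappa\phi^2c,\qquad a_2=\kappa\phi S. \tag{15}$$

Then $(a_0,a_1,a_2,\kappa)$ is $1$-admissible.

To allow unequal delays, we need the same vector to work for all shorter ones.

*Proposition 7:* For $0<\phi<\pi/2$ put $\tau=\phi\cot\phi$, $\Gamma=(\sin\phi\tan\phi)^{1/2}$ and $k=\kappa\tau\in(0,1)$. Then $(1,\,1-k,\,k,\,k/\Gamma^2)$ is $h$-admissible for every $h\in[0,\tau]$.

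*Proof:* This vector equals $(a_0,\tau a_1,\tau^2a_2,\tau^3\kappa)/a_0$. By (13) and continuity in $h$, it suffices to show that $(a_0,a_1,a_2,\kappa)$ is $\epsilon$-admissible for $0<\epsilon\le1$. The following vectors are $\epsilon$-admissible:

$$\mathbf v_1=(a_0,\epsilon a_1,\epsilon^2a_2,\epsilon^3\kappa),\quad\mathbf v_2=(0,1,\epsilon,\tfrac2\pi\epsilon^2),\quad\mathbf v_3=(0,1,0,\tfrac14\epsilon^2),\quad\mathbf v_4=(0,0,1,\epsilon).$$

For $\mathbf v_1$ and $\mathbf v_2$, use (13) and Proposition 6 with the angles $\phi$ and $\pi/2$. For $\mathbf v_3$, use Lemma 5 with $N=s$. For $\mathbf v_4$, use it with $N=-s^2/(1-\epsilon s)$, noting that $|(1-j\epsilon\omega)e^{-j\epsilon\omega}-1|\le2\epsilon\omega$.

We need three elementary bounds:

$$a_2\le\tfrac\pi2\kappa,\qquad a_1\ge\tfrac12a_2,\qquad a_1\le5\kappa. \tag{16}$$

The first is immediate, and the other two use $\phi\le\pi S/2$. From $\kappa\le1/(1+c^2)$ and $k=(\tau-c^2)/(1+c^2)$ we get

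$$\frac{a_1}{a_2}=\frac{1-k}\kappa\ge1-\tau+2c^2\ge1-\tfrac\pi2c+2c^2\ge\tfrac12.$$

Concavity of the sine gives $\kappa\ge\phi^{-1}\int_0^\phi\sin^2r\,dr\ge S^2/3$. Hence $a_1\le\phi S\le3\pi\kappa/2\le5\kappa$.

Put $b=\min\{a_1,2a_2\}$ and form the nonnegative combination

$$\mathbf v_1+(1-\epsilon)\Big[b\,\mathbf v_2+(a_1-b)\mathbf v_3+\big((1+\epsilon)a_2-\epsilon b\big)\mathbf v_4\Big].$$

Its first three entries are $a_0,a_1,a_2$. The fourth is $\epsilon^3\kappa+\epsilon(1-\epsilon)(a_2+\epsilon K)$, where

$$K=a_2-\big(1-\tfrac2\pi\big)b+\tfrac14(a_1-b)\ge0.$$

By (16), $a_2+K$ is at most $(\frac{3\pi}4+\frac12)\kappa$ if $b=a_1$, and at most $(\frac{13}4-\frac\pi4)\kappa$ if $b=2a_2$. Both bounds are below $3\kappa$. The fourth entry is therefore at most $(1-(1-\epsilon)^3)\kappa\le\kappa$. ∎

### C. The exact margin

We can now prove the main result.

*Theorem 8:* Let $G,\tau>0$. The following are equivalent.

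(a) $\tau<\tau^*(G)$, with $\tau^*$ given by (1).

(b) For every program (2) with a saddle point and $G$-Lipschitz $g$, and every time-invariant delay profile bounded by $\tau$, each solution of (8) converges to a saddle point.

Under (a), these solutions also satisfy $\dot z,\dot\nu\in L^2[0,\infty)$, and $x(t)$ converges to the same optimal solution as $z(t)$.

*Proof:* Example 1 shows that (b) implies (a).

Assume (a), and fix a program, a profile $(\pi_i)$ and a solution. Write $\tau=\phi\cot\phi$, and take $k$ and $\Gamma$ from Proposition 7. Condition (a) says that $\delta:=1-G^2/\Gamma^2$ is positive. Because the profile is time-invariant, $p$, $x$, $y$ and $\dot z$ are locally Lipschitz on $[\tau,\infty)$. Put $q=p-\hat\nu$, $\eta=y-\hat y$ and

$$\Sigma:=\langle q,\eta\rangle+(1-k)\langle\dot q,\eta\rangle+k\langle\dot q,\dot\eta\rangle+\frac k{\Gamma^2}\|\dot\eta\|^2.$$

Below, $T>3\tau$, and the constants $C_1,C_2$ do not depend on $T$.

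**Claim I:**

$$\int_{3\tau}^T\big(\Sigma+k\delta\|\dot x\|^2\big)dt\le C_1-\tfrac12\|x(T)-\hat z\|^2-k\langle q(T),\eta(T)\rangle.$$

Let $\ell=\bar L(z,p)-f(\hat z)-p^\intercal\hat y$. Since $x=z+\dot z$, almost everywhere we have

$$\begin{aligned}
\langle q,\eta\rangle&\le\langle z-x,x-\hat z\rangle=-\tfrac12\tfrac d{dt}\|z-\hat z\|^2-\|\dot z\|^2,\\
\langle\dot q,\eta\rangle&=\dot\ell+\|\dot z\|^2,\\
\langle\dot q,\dot\eta\rangle&\le\langle\dot z-\dot x,\dot x\rangle=\tfrac12\tfrac d{dt}\|\dot z\|^2+\|\dot z\|^2-\|\dot x\|^2.
\end{aligned} \tag{17}$$

The first line is (4) relative to the saddle point, the second is (7), and the third is (4) applied to difference quotients.

Add these lines with weights $1$, $1-k$ and $k$. The undifferentiated terms $\|\dot z\|^2$ cancel. Using $\|\dot\eta\|\le G\|\dot x\|$, we get $\Sigma+k\delta\|\dot x\|^2\le-\dot F$, where

$$F=(1-k)\big(\tfrac12\|z-\hat z\|^2-\ell\big)+\tfrac k2\big(\|z-\hat z\|^2-\|z-x\|^2\big).$$

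By (5), $\frac12\|z-\hat z\|^2-\ell\ge\frac12\|x-\hat z\|^2$. By the first line of (17),

$$\|z-\hat z\|^2-\|z-x\|^2=\|x-\hat z\|^2+2\langle z-x,x-\hat z\rangle\ge\|x-\hat z\|^2+2\langle q,\eta\rangle.$$

Hence $F\ge\frac12\|x-\hat z\|^2+k\langle q,\eta\rangle$, and the claim holds with $C_1=F(3\tau)$.

**Claim II:**

$$\int_{3\tau}^T\Sigma\,dt\ge-C_2-k\langle q(T),\eta(T)\rangle-\frac{\|\eta(T)\|^2}{2\Gamma^2}.$$

We extend each pair $(\nu_i,y_i)$ from $[2\tau,T]$ to a transient that starts at $(\hat\nu_i,\hat y_i)$. The extension need not come from a solution of (8).

For the past, continuity of $y_i$ implies that either $\nu_i(2\tau)>0$, or else $\nu_i(2\tau)=0$ and $y_i(2\tau)\le0$. Starting from $(\hat\nu_i,\hat y_i)$, first move $y_i$ linearly to $0$, which leaves $\nu_i$ unchanged. In the first case, continue with $y_i=\dot\nu_i$, where $\nu_i\ge0$ is a smooth arc with the required values and slopes at its ends. In the second case, use such an arc to reach $(0,0)$, and then move $y_i$ linearly to $y_i(2\tau)$. This construction does not depend on $T$.

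For $t\ge T$, set $\eta(t)=\eta(T)e^{-(t-T)/k}$ and solve $\dot\nu=[y]^+_\nu$.

Define $q$ and $\Sigma$ on $\mathbb R$ from the extended signals. They are unchanged on $[3\tau,T]$. Apply Proposition 7 to component $i$, integrate over $h$ against $\pi_i$, and sum over $i$. This gives $\int_{\mathbb R}\Sigma\ge0$. Moreover,

$$\Sigma=\Big\langle\eta+k\dot\eta,\ q+\dot q+\frac{\dot\eta}{\Gamma^2}\Big\rangle-\frac d{dt}\Big[k\langle q,\eta\rangle+\frac{\|\eta\|^2}{2\Gamma^2}\Big].$$

The first term vanishes for $t>T$, so $\int_T^\infty\Sigma$ equals the square bracket at time $T$. The claim follows with $C_2=\int_{-\infty}^{3\tau}\Sigma$.

We return to the original solution. The two claims and the bound $\|\eta\|\le G\|x-\hat z\|$ give

$$\tfrac12\|x(T)-\hat z\|^2+k\int_{3\tau}^T\|\dot x\|^2dt\le\frac{C_1+C_2}\delta.$$

So $x$ is bounded, and $\dot x,\dot y\in L^2[\tau,\infty)$. From $\dot z+z=x$ and $\ddot z+\dot z=\dot x$, it follows that $z$ is bounded and $\dot z\in L^2$.

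It remains to treat $\dot\nu$. By (5) and (7),

$$\int_{3\tau}^T\langle y,\dot p\rangle\,dt=\bar L(z,p)\Big|_{3\tau}^T+\int_{3\tau}^T\|\dot z\|^2dt$$

is bounded above uniformly in $T$. By (9),

$$y_i(t)\,\dot\nu_i(t-h)\ge\tfrac12\dot\nu_i(t-h)^2-\tfrac12\big(y_i(t)-y_i(t-h)\big)^2.$$

Integrating against $\pi_i(dh)\,dt$ and summing over $i$ gives

$$\int_{3\tau}^T\langle y,\dot p\rangle\,dt\ge\frac12\int_{3\tau}^{T-\tau}\|\dot\nu\|^2dt-\frac{\tau^2}2\int_{2\tau}^\infty\|\dot y\|^2dt\qquad(T>4\tau).$$

Thus $\dot\nu\in L^2$, and Proposition 2 proves (b). The statement about $x(t)$ follows from continuity of $\bar x$. ∎

*Remark 2:* Consider positive gains, $\dot z=\alpha(x-z)$ and $\dot\nu_i=\beta_i[y_i]^+_{\nu_i}$. Rescaling time and the multipliers reduces this system to (8), with constraints $\sqrt{\beta_i/\alpha}\,g_i$. If the rescaled constraint map is $G$-Lipschitz, the condition becomes $\alpha\tau<\tau^*(G)$. Any bounded time-invariant profile can therefore be accommodated by choosing $\alpha<1/\tau$ and small enough dual gains.

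## IV. Application example

The cloud computing problem of [5, Section IV] selects dispatch rates $\lambda_{il}$ and service rates $r_{il}$ for jobs of type $i$ at cluster $l$:

$$\text{minimize}\ \sum_lc_l\Big(\sum_i\frac{r_{il}}{\mu_{il}}\Big),\quad\text{subject to}\quad\sum_l\lambda_{il}=\lambda_i,\quad0\le\lambda_{il}\le r_{il}.$$

The arrival rates $\lambda_i$ and the server speeds $\mu_{il}$ are positive, and the costs $c_l:\mathbb R\to\mathbb R$ are convex and nondecreasing. The minimum is attained and the constraints are polyhedral, so a saddle point exists. The explicit constraints are $g_{il}=\lambda_{il}-r_{il}\le0$, and the others are included in $f$. The multiplier $\nu_{il}$ is then a fluid queue.

Suppose that the load balancer and the schedulers read the queues from a common monitoring service, which reports each queue with its own lag or averaging window. The map $g$ is $\sqrt2$-Lipschitz. For this constant, (1) gives $\cos\phi=\sqrt2-1$ and

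$$\tau^*(\sqrt2)\approx0.5205.$$

By Theorem 8, the allocation converges to an optimum from every initial state if the lags and windows are fixed and involve no data older than $0.52$ time constants of the proximal variable. This guarantee does not depend on the costs, the loads, or the numbers of clusters and job types. If reports arrive at irregular times, Theorem 3 gives convergence when their age never exceeds $0.068$ time constants.

## V. Conclusion

For convex programs with a saddle point and $G$-Lipschitz constraints, the proximally regularized dynamics converge globally under time-invariant multiplier delays bounded by any $\tau<\tau^*(G)$. No larger margin is valid for this class. Without a Lipschitz bound, convergence persists under small delays on each bounded set of initial conditions.

Two questions remain open. For time-varying delays, our results place the exact margin between $(1+2G)^{-2}$ and $\tau^*(G)$, and the ratio of these bounds tends to one as $G\to0$. We have also not treated the case where different primal blocks receive the same multiplier with different delays.

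## Appendix: Proof of Proposition 6

We write $(e_1*e_2)(r)=\int_0^re_1(r')e_2(r-r')\,dr'$ and begin with a positivity lemma.

*Lemma 9:* Let $e_1,e_2$ be continuous, concave and nonnegative on $[0,1]$, and let $\omega>0$. Then $(e_1*e_2*\sin(\omega\,\cdot))(1)\ge0$.

*Proof:* Interpolate each function linearly on a fine grid, after replacing its two endpoint values by zero. The interpolants are concave and converge boundedly on $(0,1)$. Each is a nonnegative combination of the tent functions $\alpha r-(r-1+\alpha)^+$, with $0<\alpha<1$. So it suffices to treat two tents, with parameters $\alpha$ and $\alpha'$.

Direct integration gives $r*r*\sin\omega r=rU(r)/\omega$, where

$$U(r)=\frac1{\omega^2}\Big(\frac{\sin\omega r}{\omega r}-1\Big)+\frac{r^2}6,\qquad U''(r)=\int_0^1\theta^2(1-\cos\omega r\theta)\,d\theta.$$

With $r_0=(\alpha+\alpha'-1)^+$, we must therefore prove that

$$\alpha\alpha'\big[U(1)-U(\alpha)-U(\alpha')\big]+r_0U(r_0)\ge0. \tag{18}$$

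Consider the nondecreasing function $\psi(r)=\min\{1/6,\ \omega^2r^2/120\}$. We claim that

$$U(r)\le r^2\psi(r),\qquad U''(r)\ge\psi(r). \tag{19}$$

Write $\xi=\omega r$. The first bound follows from $\sin\xi\le\xi$ and $\sin\xi\le\xi-\xi^3/6+\xi^5/120$. For the second, if $\xi\le\pi$ then $1-\cos\xi\theta\ge2\xi^2\theta^2/\pi^2$, so $U''\ge2\xi^2/(5\pi^2)\ge\xi^2/120$. If $\xi\ge\pi$, use

$$U''=\frac13-\frac{(\xi^2-2)\sin\xi+2\xi\cos\xi}{\xi^3}.$$

The last fraction is at most $0$ on $[\pi,3\pi/2]$, at most $2/\xi^2$ on $[3\pi/2,2\pi]$, and at most $\sqrt{\xi^4+4}/\xi^3$ for $\xi\ge2\pi$. Each of these bounds is below $1/6$, which proves (19).

The function $U$ is convex and nonnegative, with $U(0)=0$. If $r_0=0$, then $U(\alpha)+U(\alpha')\le(\alpha+\alpha')U(1)\le U(1)$, and (18) holds. If $r_0>0$, the left side of (18) equals

$$\alpha\alpha'\int_0^{1-\alpha}\!\!\int_0^{1-\alpha'}U''(r_0+r+r')\,dr'\,dr-(1-\alpha)(1-\alpha')U(r_0).$$

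By (19), this is at least $(1-\alpha)(1-\alpha')\,\psi(r_0)\,(\alpha\alpha'-r_0^2)\ge0$. ∎

*Proof of Proposition 6:* We verify (14) with $h=1$ and $\lambda=\kappa$. By (15),

$$A(s)=M(s)e^{-s},\qquad M(s)=(\phi^2c+\phi Ss)(1-\kappa s).$$

Put $d=S/\phi-c-\kappa c$. Since $\kappa(1+c)\ge\kappa(1+c^2)=1-Sc/\phi$, we have

$$\kappa-d\ge(1+c)(1-S/\phi)>0.$$

Choose

$$\gamma=\frac{\kappa-d}{1-c},\qquad\beta=1+\gamma^2\phi^2,\qquad N(s)=\phi^2(c+ds)-\frac{(1-c)\beta s^2}{1-\gamma s}.$$

This $N$ has the form required in Lemma 5. The identity $\phi^2(1-\gamma^2s^2)=s^2+\phi^2-\beta s^2$ gives

$$P(s):=(1-\gamma^2s^2)N(s)=(s^2+\phi^2)(c+ds)-\beta s^2(1+\kappa s). \tag{20}$$

With $A$ and $N$ evaluated at $j\omega$, we must show that the following even function is nonnegative:

$$\begin{aligned}H(\omega)&:=4\kappa\omega^3\operatorname{Im}N-|A-N|^2\\&\phantom{:}=4\kappa\omega^3\big(\kappa\omega^3+\operatorname{Im}A\big)-|A-N+2j\kappa\omega^3|^2.\end{aligned} \tag{21}$$

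**Claim I:** $H$ vanishes to order at least four at $0$, and at least two at $\pm\phi$.

We have $A(0)=N(0)=\phi^2c$ and $A'(0)=N'(0)=\phi^2d$. So the first expression in (21) is $O(\omega^4)$. Next,

$$A(j\phi)=\phi^2(1-j\kappa\phi),\qquad N(j\phi)=\phi^2(1+j\kappa\phi).$$

Hence $A-N+2j\kappa\omega^3$ and $\kappa\omega^3+\operatorname{Im}A$ both vanish at $\omega=\phi$. The derivative of the latter at that point is

$$3\kappa\phi^2+\operatorname{Re}A'(j\phi)=\phi^2\Big(3\kappa+\frac{Sc}\phi-\kappa S^2-\kappa-1\Big),$$

which is zero by the definition of $\kappa$. The second expression in (21) now proves the claim.

**Claim II:** For $\omega>0$,

$$(1+\gamma^2\omega^2)H(\omega)=2\omega^3(\omega^2-\phi^2)^2\,\big(e_1*e_2*\sin(\omega\,\cdot)\big)(1), \tag{22}$$

where

$$\begin{aligned}e_1(r)&=\kappa\phi\sin(\phi(1-r))+\cos(\phi(1-r))-c,\\ e_2(r)&=\beta\Big(\frac{\sin\phi r}\phi+\kappa\cos\phi r\Big)-cr-d.\end{aligned}$$

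Expanding the first expression in (21), we find that the left side of (22) equals

$$4\kappa\omega^3\operatorname{Im}P-(1+\gamma^2\omega^2)\big(|M|^2+|N|^2\big)+2\operatorname{Re}(P\overline A).$$

This is the value at $s=j\omega$ of the entire function

$$Q(s)=Q_0(s)+\Theta(s)+\Theta(-s),\qquad\Theta(s)=P(s)M(-s)e^s,$$

where $Q_0$ is an even polynomial of degree at most six. By Claim I, the function $R(s)=Q(s)/[s^4(s^2+\phi^2)^2]$ is entire and even. Cauchy's formula on a large circle gives

$$R(j\omega)=\frac1{2\pi j}\oint\frac{sR(s)}{s^2+\omega^2}\,ds.$$

The term $Q_0$ contributes nothing, because its integrand is $O(|s|^{-3})$. The other two terms contribute equally, by the substitution $s\mapsto-s$. Thus

$$R(j\omega)=\frac2{2\pi j}\oint\frac{-M(-s)}{s(s^2+\phi^2)}\cdot\frac{-P(s)}{s^2(s^2+\phi^2)}\cdot\frac1{s^2+\omega^2}\;e^s\,ds.$$

By the definition of $M$ and by (20), the three rational factors are the Laplace transforms of $e_1$, $e_2$ and $\sin(\omega r)/\omega$. So $R(j\omega)$ is twice their convolution at $r=1$, which proves (22).

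Since $\phi\le\pi/2$, both $e_1$ and $e_2$ are concave on $[0,1]$, and $e_1\ge0$ there. Also $e_2(0)\ge\kappa-d>0$ and $e_2(1)\ge S/\phi+\kappa c-c-d=2\kappa c\ge0$, so $e_2\ge0$ by concavity. Lemma 9 and (22) give $H\ge0$, and Lemma 5 completes the proof. ∎
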